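# Monte Carlo $TD(\lambda)$-Methods for Jump Linear Systems Whose Modes Are Not Markovian

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $TD(\lambda)$ method of Costa and Aya computes the optimal regulator of a Markovian jump linear system from observed mode sequences. We ask what it delivers when the modes are stationary but not Markovian. The cost weights are positive definite, and the gain may depend on the last $m$ modes. If the plant can be stabilized uniformly over mode sequences, then for $\lambda=1$ and large $m$ every fixed point of the method costs at most $1+O(e^{-cm})$ times the optimum. The constants depend only on the state dimension and the stabilizability bound, and no mixing is assumed. For these $m$, fixed points exist when the modes come from a finite hidden Markov chain. For $\lambda<1$ only the $\lambda$-discounted cost is guaranteed: there is an open loop stable plant and an ergodic source for which every fixed point, for every $m$, has infinite undiscounted cost. This covers certainty equivalence with Markov models of all orders. We also extract, from one ergodic record, gains whose limit points meet the bound for $\lambda=1$ up to any prescribed tolerance.

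*Key words:* $TD(\lambda)$ methods, jump systems, stationary switching, optimal control, Monte Carlo simulations.

## 1 Introduction

Consider the jump linear system

$$x(k+1)=A_{\theta(k)}x(k)+B_{\theta(k)}u(k),\tag{1}$$

where the state $x(k)\in\mathbb R^n$ and the mode $\theta(k)\in\{1,\dots,N\}$ are observed, together with the cost

$$E\sum_{k=0}^\infty\Big(\|C_{\theta(k)}x(k)\|^2+\|D_{\theta(k)}u(k)\|^2\Big).\tag{2}$$

If $\theta$ is a Markov chain, the optimal gain comes from a set of coupled algebraic Riccati equations (CARE). Costa and Aya [5] find it without the transition probabilities, by alternating a $TD(\lambda)$ evaluation of the current gain on sample paths with a greedy improvement. They prove convergence of the evaluation for small enough $\lambda<1$. Online versions [3] and certainty equivalent designs [6] keep the Markov assumption.

The application in [5] feeds the method with past observations of the state of an economy. Such a record need not be Markovian, but the method can be run on it all the same. How good is the resulting controller on the process that really generated the data? Under the Markov assumption all values of $\lambda$ have the same fixed point, which could also be found by counting transitions. Without it, the choice of $\lambda$ matters.

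We let the gain depend on the last $m$ modes, $m=1$ being the case of [5], and assume positive definite weights. Our answer has three parts.

- For every stationary mode process, the true $\lambda$-discounted cost of every fixed point is bounded by the value of a semidefinite program. Under uniform stabilizability this value exceeds the optimum of (2) by at most an exponentially small amount in $m$. Thus $\lambda=1$, the value excluded in [5], is nearly optimal for large $m$ (Theorem 1).
- The discount $\lambda$ cannot be replaced by any larger number, and uniform stabilizability cannot be replaced by mean square stability (Theorem 2).
- For ergodic modes, the bound for $\lambda=1$ can be approached from a single record, in the sense of limit points (Theorem 3).

The closest earlier work concerns partially observed decision processes. There, one-step methods solve an auxiliary Markov model [17], [11], and Monte Carlo improvement of randomized policies leads to local optima [8]. Pendrith and McGarity [15] showed that an optimal observation-based policy is an equilibrium of undiscounted Monte Carlo learning, and that this can fail for $\lambda<1$. Theorem 1 goes the other way and bounds the cost of *all* equilibria. The effect of $\lambda$ in a linear Gaussian example is computed in [7]. The global bounds for finite windows in [12], [4] rest on bounded costs and filter stability, that is, on forgetting by the source. Here the costs are unbounded and only the controlled plant has to forget.

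Section 2 contains the notation and three lemmas, and Section 3 states the results. The positive results are proved in Section 4 and the counterexamples are built in Section 5. Section 6 lists what remains open.

## 2 Notation and Preliminary Results

All matrices are real, a prime denotes the transpose, and $e_1,\dots,e_n$ is the standard basis. Throughout, $C_i'C_i\ge I$ and $D_i'D_i>0$. Positive definite weights can always be scaled in this way.

A *source* is a stationary process $\{\theta(k);k\in\mathbb Z\}$. It is *finite-state* if it is a function of a stationary finite Markov chain. The *window* at time $k$ is $\varphi(k)=(\theta(k-m+1),\dots,\theta(k))$. Let $\mathbb W_m$ be the set of words of length $m$ that have positive probability, and let $\pi_w=P(\varphi(0)=w)$. For $v\in\mathbb W_{m+1}$, let $v^-$ and $v^+$ be its first and its last $m$ letters. A plant matrix indexed by a word is that of the last letter.

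For $Y\ge0$ define

$$x'\Psi_w(Y)x=\min_u\Big\{\|C_wx\|^2+\|D_wu\|^2+(A_wx+B_wu)'Y(A_wx+B_wu)\Big\}.\tag{3}$$

The minimum is attained at $u=\mathcal F_w(Y)x$, where

$$\mathcal F_w(Y)=-(D_w'D_w+B_w'YB_w)^{-1}B_w'YA_w .$$

For a family $Y=(Y_w)$ we write $\mathcal F(Y)=(\mathcal F_w(Y_w))$.

A *gain* $F=(F_w)_{w\in\mathbb W_m}$ acts by $u(k)=F_{\varphi(k)}x(k)$. It therefore also uses the $m-1$ modes before time $0$. Put

$$\Gamma_w=A_w+B_wF_w,\qquad V_w=C_w'C_w+F_w'D_w'D_wF_w,\qquad \Upsilon(k)=\Gamma_{\varphi(k)}\cdots\Gamma_{\varphi(1)},$$

with $\Upsilon(0)=I$. By stationarity, the cost of $F$ with discount $\mu\in[0,1]$, summed over $x(0)=e_1,\dots,e_n$, is

$$J_\mu(F)=\sum_{k=0}^\infty\mu^k\,E\operatorname{tr}\big(\Upsilon(k)'V_{\varphi(k+1)}\Upsilon(k)\big).$$

We write $J=J_1$, and $J^T$ for the sum of the first $T$ terms of $J$.

For $0\le\ell\le\infty$, let $J^*(\ell)$ be the infimum of (2), summed over the same initial states, over all controls for which $u(k)$ is a function of $\theta(-\ell),\dots,\theta(k)$. These controls may use the law of the source and have unlimited memory. The problem of [5] corresponds to $\ell=0$. Clearly $J^*(\ell)$ is nonincreasing in $\ell$, and $J(F)\ge J^*(m-1)$.

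**Definition 1** *Condition (U) holds with constant $H\ge2$ if for every $x(0)$ there is a control, with $u(k)$ a function of $\theta(0),\dots,\theta(k)$, for which the sum in (2) is at most $H\|x(0)\|^2$ with probability one.*

For example, suppose that some matrices $A_i+B_iK_i$ are all strict contractions in a common norm. Then (U) holds for all sources with the same $H$. The methods below use neither $H$ nor the control in Definition 1.

**Definition 2** *Let $\bar A_w=[A_w\ \ B_w]$ and $\Lambda_w=\operatorname{diag}(C_w'C_w,D_w'D_w)$. A certificate is a family of matrices $M_w\ge0$, $w\in\mathbb W_m$, whose upper left $n\times n$ blocks $X_w$ satisfy*

$$X_{v^+}\ \ge\ I+\bar A_{v^-}M_{v^-}\bar A_{v^-}'\qquad\text{for all }v\in\mathbb W_{m+1}.\tag{4}$$

*We denote by $\beta_m$ the infimum of $\sum_w\pi_w\operatorname{tr}(\Lambda_wM_w)$ over all certificates, with $\beta_m=\infty$ if there are none.*

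The inequalities (4) are path-dependent Lyapunov inequalities of the kind used by Lee and Dullerud [13]. The following lemmas are proved in Section 4.

**Lemma 1** *Suppose that numbers $\nu_w\ge0$ and matrices $Y_w\ge0$, $R_v\ge0$, indexed by $w\in\mathbb W_m$ and $v\in\mathbb W_{m+1}$, satisfy*

$$\sum_{v:\,v^-=w}R_v=\nu_wY_w,\qquad \sum_{v:\,v^+=w}R_v\le\nu_w\Psi_w(Y_w).\tag{5}$$

*Then $\sum_w\nu_w\operatorname{tr}Y_w\le\sum_w\nu_w\operatorname{tr}(\Lambda_wM_w)$ for every certificate.*

**Lemma 2** *Assume (U), and put $\delta_k=4nH\exp\big(-k/(8H^2\log_2H)\big)$. If $k\le m$ and $\delta_k<1$, then*

$$\beta_m\le\frac{1+\delta_k}{1-\delta_k}\,J^*(m-k).$$

*Moreover $\limsup_{m\to\infty}\beta_m\le J^*(\infty)$.*

**Lemma 3** *Let the source be finite-state. If $J_\mu(F)<\infty$, there are $c<\infty$ and $\varrho<1$ such that $\mu^kE\|\Upsilon(k)\|^2\le c\varrho^k$ for all $k$ and all gains near $F$. The function $J_\mu$, with values in $(0,\infty]$, is continuous.*

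## 3 $TD(\lambda)$ Algorithm for Stationary Modes

Run the evaluation recursion (18) of [5] on paths of the source conditioned on $\varphi(0)=w$. When the series converge, its mean update direction is $\mathcal S(F,Y)-Y$, where

$$\mathcal S_w(F,Y)=E\Big[\sum_{k=1}^\infty\lambda^{k-1}\Upsilon(k-1)'\Big(V_{\varphi(k)}+(1-\lambda)\Gamma_{\varphi(k)}'Y_{\varphi(k)}\Gamma_{\varphi(k)}\Big)\Upsilon(k-1)\ \Big|\ \varphi(0)=w\Big].\tag{6}$$

The improvement step (15) of [5] is $F=\mathcal F(Y)$. We allow all $\lambda\in[0,1]$.

**Definition 3** *A $\lambda$-equilibrium is a pair $(F,Y)$, with all $Y_w\ge0$, such that $Y=\mathcal S(F,Y)$ and $F=\mathcal F(Y)$.*

For a Markov source these equations reduce to the CARE, whatever $\lambda$ is. For a general source and $\lambda=0$, they are the CARE of the Markov model of order $m$ with the correct probabilities for words of length $m+1$. Thus $\lambda=0$ is certainty equivalence with unlimited data. For $\lambda=1$, the matrix $Y_w$ is the true cost of $F$ from the next step on, averaged over the occurrences of $w$.

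**Theorem 1** *Consider any source, any $m\ge1$ and any $\lambda\in[0,1]$.*

*a) Every $\lambda$-equilibrium satisfies $J_\lambda(F)\le\sum_w\pi_w\operatorname{tr}Y_w\le\beta_m$.*

*b) If the source is finite-state and $\beta_m<\infty$, a $\lambda$-equilibrium exists.*

*c) Assume (U). If $k\le m$ and $\delta_k<1$, every $1$-equilibrium satisfies*

$$J^*(m-1)\le J(F)\le\frac{1+\delta_k}{1-\delta_k}\,J^*(m-k).\tag{7}$$

*Along any sequence of $1$-equilibria with $m\to\infty$, the cost tends to $J^*(\infty)$.*

Taking $k=m$ gives $J(F)\le(1+O(e^{-cm}))J^*(0)$, with constants that depend only on $n$ and $H$.

**Remark 1** *Part a) is informative already for $m=1$. Suppose $X\ge0$ and $X\ge I+(A_i+B_iK_i)X(A_i+B_iK_i)'$ for all $i$. Then $M_i=[I\ \ K_i']'X[I\ \ K_i']$ is a certificate. So, for every source, every $1$-equilibrium satisfies*

$$J(F)\le\sum_i\pi_i\operatorname{tr}\big((C_i'C_i+K_i'D_i'D_iK_i)X\big).$$

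*It meets the guaranteed cost of every such robust design, and it is optimal if the source happens to be Markovian.*

The next result shows that the discount in a) and the hypothesis in c) are both needed.

**Theorem 2** *a) Let $0\le\lambda<\mu\le1$. There are an ergodic source and a plant with $n=2$, one input, three modes and $\|A_i\|\le1/2$, such that for every $m\ge1$, $\lambda$-equilibria exist and all of them have $J_\mu(F)=\infty$. For $\mu=1$ the plant does not depend on $\lambda$.*

*b) There are a plant and a constant $c$ with the following property. For every $m\ge1$ and $K<\infty$ there is a finite-state source for which the zero gain has $J(0)\le c$, while $1$-equilibria exist and all of them have $J(F)\ge K$.*

In a), applying no control is exponentially stable along every mode sequence, so (U) holds. With $\lambda=0$ and $\mu=1$, the controller designed on the exact Markov approximation of order $m$ nevertheless has infinite cost, for every $m$.

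Alternating exact evaluation and improvement is unsafe even for $\lambda=1$ (see Remark 3). We use instead running averages of Monte Carlo returns, computed along one record of past observations read backwards.

Start from $Z(0)=0$, $Y_w(0)=0$ and $\nu_w(0)=0$. For $t=1,2,\dots$, let $w=\varphi(-t)$ and proceed as follows.

i) Set $\nu_w(t)=\nu_w(t-1)+1$ and $Y_w(t)=Y_w(t-1)+\big(Z(t-1)-Y_w(t-1)\big)/\nu_w(t)$. The other components stay unchanged.

ii) Set $F(t)=\mathcal F(Y(t))$.

iii) Set $Z(t)=V_w+\Gamma_w'Z(t-1)\Gamma_w$, using the new gain $F(t)$.

To select an output, fix a tolerance $\eta>0$ and let $b_t=t^{-1}\sum_{s\le t}\operatorname{tr}Z(s)$. Let $h^T_s(F)$ be the cost of a fixed gain $F$ along the record, for $\min(T,s)$ steps from time $-s$, summed over the initial states $e_1,\dots,e_n$. Say that $F$ *passes horizon $T$* at time $t$ if

$$\frac1t\sum_{s\le t}h^T_s(F)\le b_t+\eta .$$

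Among $F(1),\dots,F(t)$, let $\hat F(t)$ be one that passes the longest horizon in $\{0,\dots,t\}$.

**Theorem 3** *Let the source be ergodic and $\beta_m<\infty$. With probability one the sequence $F(t)$ is bounded, and:*

*a) $\limsup_t t^{-1}\sum_{s\le t}J^T(F(s))\le\beta_m$ for every $T$;*

*b) every limit point $F$ of $\hat F(t)$ satisfies $J(F)\le\beta_m+\eta$;*

*c) if the source is also finite-state, then $\hat F(t)$ is mean square stabilizing for all large $t$, and $\limsup_tJ(\hat F(t))\le\beta_m+\eta$.*

## 4 Proofs

Lemma 1 is a matrix form of the performance difference argument of [9]. The benefit of weighting aggregated states by their invariant distribution was observed in [18].

**Proof of Lemma 1.** Write $M_w$ as a sum of matrices $zz'$ with $z=(x,u)$, and apply (3) to each term. This gives

$$\operatorname{tr}(\Psi_w(Y_w)X_w)\le\operatorname{tr}(\Lambda_wM_w)+\operatorname{tr}(Y_w\bar A_wM_w\bar A_w').$$

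Multiply by $\nu_w$, sum over $w$ and use (5):

$$\sum_v\operatorname{tr}(R_vX_{v^+})\le\sum_w\nu_w\operatorname{tr}(\Lambda_wM_w)+\sum_v\operatorname{tr}(R_v\bar A_{v^-}M_{v^-}\bar A_{v^-}').$$

By (4), $\sum_v\operatorname{tr}R_v\le\sum_w\nu_w\operatorname{tr}(\Lambda_wM_w)$. The left side equals $\sum_w\nu_w\operatorname{tr}Y_w$. ■

For Lemma 2 we build a nearly optimal control whose state is small after $k$ steps on every path, and superpose its time shifts. Comparators with finite response are familiar from online control [2].

**Proof of Lemma 2.** Put $\ell=m-k$.

*A control with pathwise decay.* From $x\neq0$, apply the control of (U) until the first time $\tau$ with $\|x(\tau)\|^2\le\|x\|^2/2$. Since $\sum_j\|x(j)\|^2\le H\|x\|^2$, we have $\tau<2H$, and $\|x(j)\|^2\le H\|x\|^2$ along the way. Restart from $x(\tau)$ and repeat. Stationarity allows this, because the restart times and states take countably many values. Almost surely the resulting control satisfies

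$$\text{total cost}\le2H\|x\|^2,\qquad\|x(j)\|^2\le2H\,2^{-j/(2H)}\|x\|^2 .\tag{8}$$

*An optimal control.* Let $\Sigma_j=\sigma\{\theta(-\ell),\dots,\theta(j)\}$. The finite horizon cost-to-go matrices for this filtration increase with the horizon, and they are at most $HI$ by (U). Their limits $P(j)$ satisfy

$$I\le P(j)\le HI,\qquad P(j)=\Psi_{\theta(j)}\big(E[P(j+1)\mid\Sigma_j]\big),\qquad E\operatorname{tr}P(0)\le J^*(\ell).$$

Under the minimizing feedback, $x(j)'P(j)x(j)$ equals the stage cost plus $E[x(j+1)'P(j+1)x(j+1)\mid\Sigma_j]$. Hence $\|x(j+1)\|^2\le H\|x(j)\|^2$, and the expected cost summed over $x(0)=e_1,\dots,e_n$ is at most $J^*(\ell)$. The stage cost is at least $x(j)'P(j)x(j)/H$. Writing $x^a$ for the trajectory from $e_a$, we obtain

$$\sum_aE\|x^a(j)\|^2\le(1-1/H)^jJ^*(\ell).$$

*Concatenation.* Let $T=\lfloor k/(8H\log_2H)\rfloor$. From each $e_a$, use the minimizing feedback for $T$ steps and then the control in (8). The total expected cost is at most

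$$\big(1+2H(1-1/H)^T\big)J^*(\ell)\le(1+\delta_k)J^*(\ell).\tag{9}$$

Since $H^T\le2^{k/(8H)}$ and $T\le k/16$, almost surely

$$\sum_a\|x^a(k)\|^2\le2nH\,H^T2^{-(k-T)/(2H)}\le2nH\,2^{-k/(4H)}\le\delta_k.\tag{10}$$

*The certificate.* For $0\le j<k$, the pair $(x^a(j),u^a(j))$ is a function of the $\ell+j+1\le m$ letters $\theta(-\ell),\dots,\theta(j)$. Let $z^a_j(w)$ be its value when these are the last letters of $w$, and set

$$M_w=\frac1{1-\delta_k}\sum_a\sum_{j=0}^{k-1}z^a_j(w)z^a_j(w)'.$$

Fix $v\in\mathbb W_{m+1}$. For $j\le k-2$, the vector $\bar A_{v^-}z^a_j(v^-)$ is the state component of $z^a_{j+1}(v^+)$. For $j=k-1$ it is the terminal state $x^a(k)$ on a path of positive probability. The state component of $z^a_0(v^+)$ is $e_a$. So (10) gives

$$X_{v^+}-\bar A_{v^-}M_{v^-}\bar A_{v^-}'=\frac{I-\sum_ax^a(k)x^a(k)'}{1-\delta_k}\ge I .$$

By stationarity, $(1-\delta_k)\sum_w\pi_w\operatorname{tr}(\Lambda_wM_w)$ is the expected cost of the first $k$ steps. Now (9) proves the first assertion.

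*The limit.* Taking $k=\lfloor m/2\rfloor$, it remains to show that $J^*(\ell)\to J^*(\infty)$. Consider a control of finite cost that uses the whole past. For $j<T$, replace $u(j)$ by $E[u(j)\mid\Sigma_j]$, and at time $T$ switch to the control of (U). As $\ell\to\infty$, the first $T$ controls and the resulting states converge in $L^2$ to the original ones. The upper limit of the extra cost is therefore at most $H\,E\|x(T)\|^2$. This tends to zero as $T\to\infty$, because $\sum_TE\|x(T)\|^2<\infty$. ■

**Proof of Lemma 3.** The blocks of $m$ consecutive hidden states that have positive probability form a finite Markov chain, and the closed loop is a Markovian jump system driven by it. Let $\mathcal L$ be its second moment operator, as in equation (5) of [5]. The stationary average of the traces of the components of $\mathcal L^k(I)$ is $E\operatorname{tr}(\Upsilon(k)'\Upsilon(k))$.

Since $V_w\ge I$, finiteness of $J_\mu(F)$ gives $(\mu\mathcal L)^k(I)\to0$. As $\mathcal L$ preserves order, some power of $\mu\mathcal L$ has norm less than $1/2$ on symmetric matrices. This persists for nearby gains and gives the geometric bound. Thus $J_\mu$ is continuous wherever it is finite. It is also lower semicontinuous, as a sum of nonnegative polynomials, so it is continuous everywhere. ■

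**Proof of Theorem 1.** a) Let $G(1)$ be the random series inside (6), and let $G(j)$ be its time shifts. This is a stationary process with

$$G(0)=V_{\varphi(0)}+\Gamma_{\varphi(0)}'\big(\lambda G(1)+(1-\lambda)Y_{\varphi(0)}\big)\Gamma_{\varphi(0)}.\tag{11}$$

At an equilibrium $E[G(1)\mid\varphi(0)=w]=Y_w$. Hence

$$E[G(0)\mid\varphi(0)=w]=V_w+\Gamma_w'Y_w\Gamma_w=\Psi_w(Y_w).$$

Define

$$R_v=E\big[G(1)\,1_{\{\varphi(0)=v^-,\ \varphi(1)=v^+\}}\big].\tag{12}$$

The sum over $v^-=w$ is $\pi_wY_w$. By stationarity, the sum over $v^+=w$ is $\pi_w\Psi_w(Y_w)$. So Lemma 1 applies with $\nu=\pi$ and yields $\sum_w\pi_w\operatorname{tr}Y_w\le\beta_m$. Dropping the terms containing $Y$ from (6) gives $J_\lambda(F)\le\sum_w\pi_w\operatorname{tr}Y_w$.

b) We use Brouwer's theorem, as is done in [16] for bounded costs. Write $|Y|=\sum_w\pi_w\operatorname{tr}Y_w$. Let $G^T(1)$ be the sum of the first $T$ terms inside (6) with $F=\mathcal F(Y)$, and let $\mathcal S^T_w(Y)=E[G^T(1)\mid\varphi(0)=w]$. Consider the continuous map

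$$Y\mapsto\sigma\mathcal S^T(Y),\qquad\sigma=\min\{1,(\beta_m+1)/|\mathcal S^T(Y)|\}.$$

It sends the compact convex set $\{Y\ge0:|Y|\le\beta_m+1\}$ into itself, so it has a fixed point $Y^T$.

For $G^T$, relation (11) holds with $\le$. Since $\sigma\le1$, at the fixed point we have

$$E[\sigma G^T(1)\mid\varphi(0)=w]=Y^T_w,\qquad E[\sigma G^T(0)\mid\varphi(0)=w]\le\Psi_w(Y^T_w).$$

Using $\sigma G^T$ in (12), Lemma 1 gives $|Y^T|\le\beta_m$. Hence $\sigma=1$ and $Y^T=\mathcal S^T(Y^T)$.

Let $Y$ be a limit point of $Y^T$ as $T\to\infty$, and let $F=\mathcal F(Y)$. Each partial sum of $J_\lambda(F)$ is at most $\beta_m$, so $J_\lambda(F)<\infty$. By Lemma 3, the expected series (6) converges uniformly near $(F,Y)$. Passing to the limit gives $Y=\mathcal S(F,Y)$.

c) Combine a) for $\lambda=1$ with Lemma 2 and with $J(F)\ge J^*(m-1)\ge J^*(\infty)$. ■

Reading a record backwards goes back to [14], and acting greedily on averaged value matrices appears in [1]. Inequality (13) below is the "be the leader" inequality of [10].

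**Proof of Theorem 3.** We work on the event of probability one on which only words of positive probability occur, and the frequency of every word converges to its probability. Constants may depend on the record.

*Bound on the returns.* Let $w=\varphi(-t)$, and let $V_w,\Gamma_w$ correspond to $F(t)$. Steps i)–iii) give

$$\begin{aligned}\nu_w(t)\Psi_w(Y_w(t))&=\nu_w(t-1)\big(V_w+\Gamma_w'Y_w(t-1)\Gamma_w\big)+Z(t)\\&\ge\nu_w(t-1)\Psi_w(Y_w(t-1))+Z(t).\end{aligned}\tag{13}$$

Let $R_v$ be the sum of the $Z(s)$, $1\le s<t$, for which $\varphi(-s-1)=v^-$ and $\varphi(-s)=v^+$. With $\nu=\nu(t)$ and $Y=Y(t)$, step i) gives the equality in (5), and summing (13) gives the inequality. By Lemma 1, for every certificate,

$$\sum_{s<t}\operatorname{tr}Z(s)=\sum_w\nu_w(t)\operatorname{tr}Y_w(t)\le\sum_w\nu_w(t)\operatorname{tr}(\Lambda_wM_w).$$

Since $\nu_w(t)/t\to\pi_w>0$, the sequences $Y(t)$ and $F(t)$ are bounded, and

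$$\limsup_tb_t\le\beta_m.\tag{14}$$

*Slow variation.* Put $d_s=\|F(s)-F(s-1)\|$, with $F(0)=0$. The map $\mathcal F$ is Lipschitz on bounded sets of positive semidefinite matrices. Hence step i) gives $d_s\le c(1+\operatorname{tr}Z(s-1))/s$, and (14) yields

$$\sum_{s\le t}s\,d_s=O(t),\qquad\sum_{s\le t}d_s=O(\log t).\tag{15}$$

*From returns to true costs.* Fix $T$. For $s\ge T$, unroll step iii) $T$ times, drop the nonnegative remainder, and replace the $T$ gains involved by $F(s)$. This gives

$$\operatorname{tr}Z(s)\ge h^T_s(F(s))-c_T\sum_{j=0}^{T-1}d_{s-j}.\tag{16}$$

Here $h^T_s(F)=h(F,\omega_s)$, where $\omega_s$ is the word of length $m+T-1$ that ends at time $-s+T-1$. Each $h(\cdot,\omega)$ is a polynomial, and $\sum_\omega P(\omega)h(F,\omega)=J^T(F)$.

The sums $\Delta_\omega(t)=\sum_{s=T}^t(1_{\{\omega_s=\omega\}}-P(\omega))$ are $o(t)$. Summation by parts and (15) give

$$\Big|\sum_{s=T}^th(F(s),\omega)\big(1_{\{\omega_s=\omega\}}-P(\omega)\big)\Big|\le c|\Delta_\omega(t)|+c\sum_{s=T}^{t-1}|\Delta_\omega(s)|\,d_{s+1}=o(t).$$

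Summing (16) over $s$, we conclude that

$$\frac1t\sum_{s\le t}J^T(F(s))\le b_t+o(1).\tag{17}$$

Together with (14), this proves a).

*The selected gain.* The averages $t^{-1}\sum_{s\le t}h^T_s(F)$ are nondecreasing in $T$, and for fixed $T$ they converge to $J^T(F)$ uniformly on bounded sets. By (17), for all large $t$ some $F(s)$ with $s\le t$ passes horizon $T$. Hence so does $\hat F(t)$, and $\limsup_tJ^T(\hat F(t))\le\beta_m+\eta$. Every limit point thus has $J^T(F)\le\beta_m+\eta$ for all $T$, which is b). Part c) follows from b), boundedness and Lemma 3. ■

## 5 Examples

Both parts of Theorem 2 use the following plant. It has $n=2$, one input, $D_i'D_i=1$, and modes named $0,1,2$. For $b\ge5$ and $\kappa=b^2-1$, let

$$A_0=0,\quad B_0=0,\quad C_0'C_0=\begin{bmatrix}\kappa&0\\0&1\end{bmatrix},$$

$$A_1=A_2=\begin{bmatrix}0&1/2\\0&0\end{bmatrix},\quad B_1=B_2=\begin{bmatrix}1\\b\end{bmatrix},\quad C_1=C_2=I .$$

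Mode $0$ charges heavily for $x_1$ and then resets the state. A controller that expects mode $0$ will reduce $x_1$ at the price of amplifying $x_2$.

Every gain $\mathcal F_w(Y)$ has the form $[0\ \ {-f_w}]$, so $\Gamma_we_1=0$ and the matrix (6) is diagonal. Its first entry is

$$\alpha_w=\kappa-(\kappa-1)s_w,\qquad s_w=P(\theta(1)\neq0\mid\varphi(0)=w).$$

Thus every equilibrium has the form $Y_w=\operatorname{diag}(\alpha_w,y_w)$ with $y_w\ge1$. For any $Y$ of this form and any $w$ ending in $1$ or $2$, the greedy gain satisfies

$$f_w=\frac{\alpha_w}{2(1+\alpha_w+b^2y_w)},\qquad\Gamma_wx=x_2\begin{bmatrix}1/2-f_w\\-bf_w\end{bmatrix}.\tag{18}$$

So $x_2^2$ is multiplied by $g_w=b^2f_w^2$. From (18),

$$0<f_w<\tfrac14,\qquad g_w\le\bar g:=\frac{\kappa^2}{16b^2},\qquad g_wy_w\le\frac\kappa{16},$$

and $g_w\to\bar g$ as $s_w\to0$ and $y_w\to1$. For $b=5$ we have $\bar g=36/25$.

Let $\mathcal T_w(y)$ be the second diagonal entry of $\mathcal S_w(\mathcal F(Y),Y)$. Put $x(k)=\Upsilon(k-1)e_2$, and let $\kappa_k\in\{1,\kappa\}$ be the weight of $x_1^2$ at time $k$. Regrouping the nonnegative terms of (6) gives

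$$\mathcal T_w(y)=1+E\Big[\sum_{k\ge1}\lambda^{k-1}x_2(k)^2\,1_{\{\theta(k)\ne0\}}\,\rho_k\ \Big|\ \varphi(0)=w\Big],$$

where, with $f,g,\alpha,y$ evaluated at $\varphi(k)$,

$$\rho_k=f^2+(\tfrac12-f)^2\big(\lambda\kappa_{k+1}+(1-\lambda)\alpha\big)+\lambda g+(1-\lambda)gy\le\kappa .$$

Therefore

$$1\le\mathcal T_w(y)\le1+\kappa\sum_{k\ge1}(\lambda\bar g)^{k-1}P\big(\theta(1)\neq0,\dots,\theta(k)\ne0\mid\varphi(0)=w\big).\tag{19}$$

**Proof of Theorem 2 a).** Choose $b$ with $\mu\bar g>1$. For $\mu=1$, take $b=5$. Choose $q\in(0,1)$ with

$$\lambda q\bar g<1<\mu q\bar g,$$

and let $p\le q/4$ be a small positive number, to be fixed below.

The source is a function of a countable Markov chain. The chain has states $0,1,2$, which emit their own names. For each $r\ge1$ it also has a cycle of $r+1$ states, which emit $2,1,\dots,1$ in turn. The transitions are as follows.

- From each of $0,1,2$, the chain moves to $1$ with probability $p$ and to $2$ with probability $p$.
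- From $0$, it enters the first state of cycle $r$ with probability $p^{2r+2}$.
- Within a cycle, it advances with probability $q$.
- All remaining probability leads to $0$.

This chain is irreducible and positive recurrent, so its stationary version is ergodic. Let $\pi^0$ be the stationary probability of state $0$.

From every nonzero state, the chance of avoiding $0$ at the next step is at most $q$. So (19) gives

$$1\le\mathcal T_w(y)\le1+K_0s_w,\qquad K_0=\frac{\kappa}{1-\lambda q\bar g}.\tag{20}$$

The same geometric bound shows that $\mathcal T$ is continuous. By Brouwer's theorem it has a fixed point, so equilibria exist for every $m$.

Call a window *quiet* if it contains no $0$ and at most one $2$. A quiet window has probability at least $\pi^0p^m$. It is emitted either entirely by the states $1,2$ or entirely within one cycle. Cycle $r$ can emit it only if $2r+2>m$, because any $2r+2$ consecutive letters of that cycle contain two $2$'s. Cycle $r$ has stationary probability $\pi^0p^{2r+2}/(1-q)$. Hence every quiet window satisfies

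$$s_w\le2p+\frac{p^{-m}}{1-q}\sum_{r:\,2r+2>m}p^{2r+2}\le2p+\frac{2p}{1-q}.$$

This bound does not involve $m$, and $K_0$ involves neither $m$ nor $p$. By (18) and (20), we can fix $p$ so small that $\mu qg_w\ge1$ for every $m$, every equilibrium and every quiet $w$.

All windows emitted within cycle $m$ are quiet. The chain stays in that cycle from time $-m+1$ through time $k$ with probability $c_mq^k$, where $c_m>0$. On this event, the trajectory from $x(0)=e_2$ satisfies $\|x(k)\|^2\ge(\mu q)^{-k}$. So every term of $J_\mu(F)$ is at least $c_m$, and $J_\mu(F)=\infty$. ■

**Remark 2** *For one given $m$, it suffices to keep cycle $m$ alone. The source is then finite-state. On this same source, $1$-equilibria exist and have finite cost, by Theorem 1 and Remark 1 with $K_i=0$ and $X=\frac43I$.*

**Remark 3** *Take $\mu=1$ in the construction. Exact evaluation of the zero gain with $\lambda=1$ gives $1\le y_w\le1+\kappa s_w\le1+K_0s_w$. The last two paragraphs of the proof then show that a single improvement step from the zero gain has infinite cost.*

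**Proof of Theorem 2 b).** Take $b=5$ and $\lambda=1$, and let $p$ be a small absolute constant. Replace mode $2$ by a mode $3$ with

$$A_3=a\,e_2e_2',\qquad B_3=0,\qquad C_3=I,\qquad a^2p^2=5/6 .$$

For $L\ge m$, let the source be the stationary concatenation of independent blocks. For $1\le r\le L$, a block is $1^r0$ with probability $p^r$ and $3^r1^r0$ with probability $p^{2r}$. Otherwise it is $0$. This source is finite-state, and for small $p$ its mean block length lies in $[1,2]$.

The matrices (6) are still diagonal, and the gain is zero on windows ending in $0$ or $3$. The state vanishes at the end of each block, so $\mathcal T$ is bounded and continuous, and equilibria exist. On windows ending in $1$, both (18) and (19) remain valid, since only $1$'s occur before the next $0$.

Under the zero gain, a unit state started in a block $3^r1^r0$ costs at most $24(2r+1)a^{2r}$. In any other block it costs at most $30$. Thus

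$$J(0)\le60+48\sum_{r\ge1}(2r+1)^2(5/6)^r=:c .$$

Now consider an equilibrium. Given the window $1^m$, the probability of at least $k$ further $1$'s is at most $p^{-m}\sum_{j\ge k}2p^{m+j}\le4p^k$. By (18) and (19), we can fix $p$, independently of $m$ and $L$, so that $g_{1^m}\ge6/5$.

Given a window $3^{m-i}1^i$ with $1\le i<m$, the same probability is at most $2p^{2k-2m}$. So (19) bounds $y_w$ independently of $L$, and (18) gives $g_w\ge\gamma_m>0$ with $\gamma_m$ independent of $L$.

For $m\le r\le L$, a block $3^r1^r0$ begins at time $0$ with probability at least $p^{2r}/2$. On this event, the trajectory from $e_2$ satisfies

$$\|x(2r)\|^2\ge a^{2r}\gamma_m^{m-1}(6/5)^{r-m+1}.$$

Summing over $r$ and using $a^2p^2=5/6$, we obtain

$$J(F)\ge\tfrac12(L-m+1)(5\gamma_m/6)^{m-1}.$$

This exceeds $K$ for large $L$. ■

## 6 Conclusion

For stationary modes and positive definite weights, a fixed point of the $TD(\lambda)$ method has true $\lambda$-discounted cost at most $\beta_m$, and no larger discount factor is covered in general. For uniformly stabilizable plants, $\lambda=1$ is therefore the only value whose fixed points are nearly optimal for all sources once the window is long. The window length needed to compete with the optimum of (2) is set by the plant, however long the memory of the source may be.

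Three questions are left open: whether $1$-equilibria are unique, for which sources beyond the finite-state ones they exist, and whether the gains $F(t)$ of Theorem 3 converge for non-Markovian sources. We have also made no attempt to optimize the exponent in $\delta_k$.

## References

[1] Y. Abbasi-Yadkori, N. Lazic, and C. Szepesvári. Model-free linear quadratic control via reduction to expert prediction. In *Proc. AISTATS*, 2019.

[2] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, and K. Singh. Online control with adversarial disturbances. In *Proc. ICML*, 2019.

[3] R.L. Beirigo, M.G. Todorov, and A.M.S. Barreto. Online $TD(\lambda)$ for discrete-time Markov jump linear systems. In *Proc. IEEE Conference on Decision and Control*, 2018.

[4] S. Cayci, N. He, and R. Srikant. Finite-time analysis of natural actor-critic for POMDPs. *SIAM J. Mathematics of Data Science*, 6, 2024.

[5] O.L.V. Costa and J.C.C. Aya. Monte Carlo $TD(\lambda)$-methods for the optimal control of discrete-time Markovian jump linear systems. *Automatica*, 38:217–225, 2002.

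[6] Z. Du, Y. Sattar, D.A. Tarzanagh, L. Balzano, S. Oymak, and N. Ozay. Certainty equivalent quadratic control for Markov jump systems. arXiv:2105.12358, 2021.

[7] I. Gözel. Learning suffers more than the policy class under partial observability: a closed-form analysis. arXiv:2608.07228, 2026.

[8] T. Jaakkola, S.P. Singh, and M.I. Jordan. Reinforcement learning algorithm for partially observable Markov decision problems. In *Advances in Neural Information Processing Systems 7*, 1995.

[9] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *Proc. ICML*, 2002.

[10] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Computer and System Sciences*, 71:291–307, 2005.

[11] A.D. Kara. Reinforcement learning with function approximation for non-Markov processes. arXiv:2601.00151, 2026.

[12] A.D. Kara and S. Yüksel. Convergence of finite memory Q-learning for POMDPs and near optimality of learned policies under filter stability. *Mathematics of Operations Research*, 48, 2023.

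[13] J.-W. Lee and G.E. Dullerud. Uniform stabilization of discrete-time switched and Markovian jump linear systems. *Automatica*, 42:205–218, 2006.

[14] L.-J. Lin. Self-improving reactive agents based on reinforcement learning, planning and teaching. *Machine Learning*, 8:293–321, 1992.

[15] M.D. Pendrith and M.J. McGarity. An analysis of direct reinforcement learning in non-Markovian domains. In *Proc. ICML*, 1998.

[16] T.J. Perkins and M.D. Pendrith. On the existence of fixed points for Q-learning and Sarsa in partially observable domains. In *Proc. ICML*, 2002.

[17] S.P. Singh, T. Jaakkola, and M.I. Jordan. Learning without state-estimation in partially observable Markovian decision processes. In *Proc. ICML*, 1994.

[18] B. Van Roy. Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research*, 31:234–244, 2006.
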